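# The Donath–Hoffman bound approximates Laplacian minimization over balanced unit norm frames within a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract** If the sign constraint is removed from the Graph partitioning problem, a non-convex quadratic program remains: minimize a Laplacian form over the $n\times k$ matrices with unit rows and orthogonal columns of prescribed lengths. Its Lagrangian dual is the Donath–Hoffman eigenvalue bound, and the duality gap is known to be non-zero. We prove that the two optimal values differ at most by a factor that depends only on the ratio of the largest to the smallest part size. For equal sizes the factor is therefore an absolute constant, for every weighted graph and every $k$. For $k=2$ it is an absolute constant for arbitrary sizes. The main tool is a dimension reduction theorem which keeps all norms equal to one, attains the prescribed frame operator exactly, and increases expected squared distances by a bounded factor. For every $k\ge2$ the constant for equal sizes is at least $\pi^2/8$.

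**Keywords** Quadratic programming · Semidefinite programming · Duality gap · Eigenvalue bound · Graph partitioning problem · Unit norm tight frames

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 05C50 · 42C15

## 1 Introduction

Let $L$ be the Laplacian of a graph with $n$ vertices and non-negative edge weights. Let $m_1\ge\dots\ge m_k$ be positive integers with sum $n$, and put $M=\operatorname{Diag}(m)$. The Graph partitioning problem (GPP) asks for a partition of the vertices into sets of these sizes which cuts the least total weight. With $u$ the vector of all ones, its value is

$$OPT_{GPP}=\min\{\tfrac12\langle X,LX\rangle:\ X\in\mathbb R^{n\times k}_+,\ X^TX=M,\ \operatorname{diag}(XX^T)=u\}.$$

This paper is about the same program without the sign constraint:

$$OPT_{F}=\min\{\tfrac12\langle X,LX\rangle:\ X\in\mathbb R^{n\times k},\ X^TX=M,\ \operatorname{diag}(XX^T)=u\}.\tag{F}$$

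The rows of a feasible matrix form a *unit norm frame* with frame operator $M$. For equal sizes the frame is *tight*.

The classical lower bound for GPP is due to Donath and Hoffman [8]. With eigenvalues in increasing order, it is

$$OPT_{DH}=\max\Big\{\tfrac12\sum_{j=1}^k m_j\lambda_j(L+\operatorname{Diag}(d)):\ u^Td=0\Big\}.$$

Anstreicher and Wolkowicz [1] proved strong Lagrangian duality for $\langle X,AXB\rangle$ over square orthogonal matrices. Povh [18] extended this to rectangular matrices, and identified $OPT_{DH}$ as the Lagrangian dual of (F) with the redundant constraint $XM^{-1}X^T\preceq I$ added. Hence

$$OPT_{DH}\le OPT_F\le OPT_{GPP}.$$

Section 4 of [18] distinguishes these two sources of error, and shows on the triangle that both inequalities can be strict. So strong duality does not survive the $n$ row constraints. We ask how much of it does survive.

Other extensions of strong duality allow only a limited number of additional constraints [3,22], and a linear term in the objective already leads to an NP-hard problem [20]. Constant factor roundings are known for maximizing a positive semidefinite form when only the rows [5] or only the columns [7] are constrained. For equal sizes, extreme point arguments [17,23] give an optimal semidefinite solution of rank $k+O(\sqrt n)$, while (F) requires rank $k$. Random rank reduction [21] satisfies the constraints only approximately. Higher-order Cheeger inequalities [14] round to sets, and lose a square root as well as a factor that grows with $k$.

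In frame theory, the Schur–Horn theorem decides whether (F) is feasible [2,13]. Convex functions of the frame operator can be minimized by majorization [16], and solutions of the Paulsen problem bound the distance to a unit norm tight frame [12]. These results do not control the differences of frame vectors along the edges of a graph. We know of no earlier bound on $OPT_F/OPT_{DH}$ that is independent of the graph, even for $k=2$.

Our results are the following.

- In Sect. 2 we prove a metric form of the Schur–Horn theorem. Unit vectors whose Gram matrix has spectrum majorized by $m$ can be replaced by unit vectors in $\mathbb R^k$ with frame operator exactly $M$. The Laplacian form grows by a factor that depends only on $m_1/m_k$.
- In Sect. 3 we deduce that $OPT_F\le C(\kappa)\,OPT_{DH}$ whenever $m_1\le\kappa m_k$. For $k=2$ we obtain an absolute constant for all sizes. In these cases the sign constraint accounts for the whole error of the Donath–Hoffman bound, up to a constant factor.
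- In Sect. 4 we show that, for equal sizes and every $k\geq 2$, the constant is at least $\pi^2/8$, while $OPT_{GPP}/OPT_F$ is unbounded. We also show that computing $OPT_F$ is NP-hard.

Our constants are large, and we have not tried to optimize them. For $k\ge3$ we do not know whether the dependence on $\kappa$ is necessary.

### 1.1 Notation

Let $V$ be the vertex set and $\omega_{ij}\ge0$ the edge weights. A *configuration* is a family $x=(x_i)_{i\in V}$ of vectors in a Euclidean space. It is a *unit configuration* if $\|x_i\|=1$ for all $i$. Its *energy* is

$$E(x)=\sum_{i<j}\omega_{ij}\|x_i-x_j\|^2,$$

which equals $\langle X,LX\rangle$ for the matrix $X$ with rows $x_i^T$. Real functions on $V$ are configurations in $\mathbb R$. By $E_A(x)$ we denote the part of the sum over the pairs that meet $A\subseteq V$.

Vertices carry masses $\mu_i\ge0$, and $\mu(A)=\sum_{i\in A}\mu_i$. We write

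$$S_\mu(x;A)=\sum_{i\in A}\mu_ix_ix_i^T,\qquad S_\mu(x)=S_\mu(x;V).$$

The *frame operator* $S_\mu(x)$ has the same non-zero eigenvalues as the weighted Gram matrix $(\sqrt{\mu_i\mu_j}\langle x_i,x_j\rangle)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We put $[t]_0^1=\min(1,\max(0,t))$.

For non-negative vectors, padded with zeros, $\rho\prec m$ means that the totals agree and that, for every $l$, the sum of the $l$ largest entries of $\rho$ is at most the corresponding sum for $m$.

We need two facts about a standard Gaussian vector $\xi$. If $F\ge0$ is $\tau$-Lipschitz, then $\operatorname{Var}F(\xi)\le\tau^2$ and, by Gaussian concentration [4],

$$\Pr\big(|F(\xi)-(\mathbb EF(\xi)^2)^{1/2}|>\tau+t\big)\le2e^{-t^2/2\tau^2}.\tag{1}$$

If $\phi$ is uniform on $[0,2\pi]$ and independent of $\xi$, then the random Fourier features [19] of a configuration $v$ at scale $R$ satisfy

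$$\sigma_i=\sin(\langle\xi,v_i\rangle/R+\phi),\qquad \mathbb E\sigma_i=0,\qquad \mathbb E\sigma_i\sigma_j=\tfrac12e^{-\|v_i-v_j\|^2/2R^2}.\tag{2}$$

## 2 Dimension reduction with a prescribed frame operator

### 2.1 The main theorem

We use the Schur–Horn theorem in the following form [2,13].

**Lemma 1** *Let $D\succeq0$ be a $k\times k$ matrix whose vector of eigenvalues majorizes the non-negative vector $\rho$. Then there are unit vectors $w_a\in\mathbb R^k$ with $\sum_a\rho_aw_aw_a^T=D$.*

Our main result adds control of distances to this lemma.

**Theorem 2** *For every $\kappa\ge1$ there is a constant $C(\kappa)$ with the following property. Let $m_1\ge\dots\ge m_k>0$ and $m_1\le\kappa m_k$. Let $v_1,\dots,v_n$ be unit vectors whose Gram matrix has spectrum majorized by $m$. Then for all weights $\omega_{ij}\ge0$ there are unit vectors $x_1,\dots,x_n\in\mathbb R^k$ such that*

$$\sum_ix_ix_i^T=\operatorname{Diag}(m)\qquad\text{and}\qquad E(x)\le C(\kappa)E(v).$$

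A natural approach is to project randomly and then correct the frame operator by a linear map. This fails in two situations. A tight cluster of vectors can fill a whole eigenvalue, and then all other vectors must be orthogonal to it. Moreover, after such clusters are placed, only one or two dimensions may remain, and there the normalization of a random projection has unbounded expected distortion.

We therefore first show that a cluster can be made to act exactly like one point mass whose direction is free (Sect. 2.2). We remove all heavy clusters in this way (Sect. 2.3). The remainder is either split into further free masses or treated by random projection (Sect. 2.4). Finally, Lemma 1 chooses the free directions (Sect. 2.5).

### 2.2 Pieces

A set $A\subseteq V$ is a *piece with free mass $\rho$* if there are sets $K\subseteq B\subseteq A$ and functions $f,g:V\to[0,1]$ such that

- (P1) $\mu(K)>0$ and $\mu(A\setminus K)\le\mu(K)/5$;
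- (P2) $g=1$ on $B$, $g=0$ outside $A$, $f\ge9/10$ on $K$, and $f=0$ outside $B$;
- (P3) $\displaystyle 0\le\mu(B)-\rho\le\frac1{100\,\mu(B)}\sum_{i,j\in B}\mu_i\mu_j(f_i-f_j)^2$.

The *cost* of the piece is $E(f)+E(g)$.

**Lemma 3** *Let $A$ be a piece with free mass $\rho$, and let $y,w\in\mathbb R^k$ be arbitrary unit vectors. There is a unit configuration $x$ in $\mathbb R^k$, equal to $y$ outside $A$, such that*

$$S_\mu(x;A)=(\mu(A)-\rho)\,yy^T+\rho\,ww^T,\qquad \|x_i-x_j\|\le3\big(|f_i-f_j|+|g_i-g_j|\big).$$

*Proof* If $w=\pm y$, take $x_i=y$ for all $i$. Otherwise, after possibly changing the sign of $w$, we have $w=\cos\psi\,y+\sin\psi\,z$ with a unit vector $z\perp y$ and $0<\psi\le\pi/2$. For $(\lambda,s)\in[0,1]\times[\psi/2,3\psi/2]$ put

$$\theta_i=s\big((1-\lambda)f_i+\lambda g_i\big),\qquad x_i=\cos\theta_i\,y+\sin\theta_i\,z.$$

The distance bound holds for all $(\lambda,s)$, and $x_i=y$ outside $A$. We have $x_i=a_iy+b_iw$, where

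$$a_i=\frac{\sin(\psi-\theta_i)}{\sin\psi},\qquad b_i=\frac{\sin\theta_i}{\sin\psi},\qquad a_i^2+b_i^2+2a_ib_i\cos\psi=1.\tag{3}$$

Let $N=\sum_A\mu_ia_ib_i$ and $Q=\sum_A\mu_ib_i^2$. It suffices to find parameters with $N=0$ and $Q=\rho$, since (3) then gives $\sum_A\mu_ia_i^2=\mu(A)-\rho$.

If $\theta_i\le\psi$, then $a_i,b_i\in[0,1]$. If $\psi\le\theta_i\le3\psi/2$, then $-1\le a_i\le0$ and $b_i\ge1/\sqrt2$. In particular $N>0$ for $s=\psi/2$. For $s=3\psi/2$ and $i\in K$ we have $\theta_i\ge1.35\psi$, so $a_i\le-0.35$ by concavity of the sine, and $a_ib_i<-1/5$. Since always $a_ib_i\le1$, condition (P1) gives $N<0$ for $s=3\psi/2$.

Browder's theorem [6] states that a continuous family of self-maps of a compact interval, indexed by $\lambda\in[0,1]$, has a connected set of fixed points meeting both $\lambda=0$ and $\lambda=1$. We apply it to $s\mapsto s+N(\lambda,s)$, truncated to $[\psi/2,3\psi/2]$. The fixed points are exactly the zeros of $N$. It is therefore enough to show that at a zero of $N$ we have $Q\le\rho$ if $\lambda=0$, and $Q\ge\rho$ if $\lambda=1$.

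Let $\lambda=0$ and $N=0$. Then $b_i=0$ outside $B$, so $\sum_B\mu_ia_i^2=\mu(B)-Q$ by (3). Lagrange's identity gives

$$(\mu(B)-Q)\,Q=\frac12\sum_{i,j\in B}\mu_i\mu_j\frac{\sin^2(\theta_i-\theta_j)}{\sin^2\psi}.$$

As $|\sin t|\ge0.3|t|$ for $|t|\le3\pi/4$, and $s\ge\psi/2$, the fraction is at least $0.15^2(f_i-f_j)^2$. Now $Q\le\mu(B)$ and (P3) yield $Q\le\rho$.

Let $\lambda=1$ and $N=0$. Then $s\ge\psi$, because otherwise $N>0$. On $B$ the pair $(a_i,b_i)$ has a constant value $(a,b)$ with $a\le0$ and $b^2\ge1/2$. By the Cauchy–Schwarz inequality,

$$\mu(B)^2a^2b^2=\Big(\sum_{A\setminus B}\mu_ia_ib_i\Big)^2\le\frac{\mu(B)}5\sum_{A\setminus B}\mu_ib_i^2 .$$

Hence $\sum_{A\setminus B}\mu_ib_i^2\ge\mu(B)a^2$. Since $ab\le0$, identity (3) gives $Q\ge\mu(B)(a^2+b^2)\ge\mu(B)\ge\rho$. □

Given disjoint pieces $A_a$ with free masses $\rho_a$, we define the *residual masses* $\mu'$ by multiplying $\mu$ by $1-\rho_a/\mu(A_a)$ on $A_a$ and leaving it unchanged elsewhere.

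**Lemma 4** *Let $A_a$ be disjoint pieces with free masses $\rho_a$ and total cost $c$. Let $y$ be a unit configuration in $\mathbb R^k$ which is constant on each piece, and let $w_a\in\mathbb R^k$ be unit vectors. Then there is a unit configuration $x$ in $\mathbb R^k$ with*

$$S_\mu(x)=S_{\mu'}(y)+\sum_a\rho_aw_aw_a^T,\qquad E(x)\le3E(y)+54c.$$

*Proof* Let $y^a$ be the value of $y$ on $A_a$, and let $x^a$ be given by Lemma 3 for $y^a$ and $w_a$. Put $x_i=y_i+\sum_a(x_i^a-y^a)$. Then $x=x^a$ on $A_a$ and $x=y$ outside the pieces, which proves the identity. A pair $i,j$ meets at most two pieces, so

$$\|x_i-x_j\|^2\le3\|y_i-y_j\|^2+3\sum_a\|x_i^a-x_j^a\|^2 .$$

The energy bound now follows from Lemma 3. □

### 2.3 Removing heavy clusters

In this subsection $v$ is a unit configuration, $d_{ij}=\|v_i-v_j\|$, and $U(i,r)=\{j:d_{ij}\le r\}$. The first lemma turns a small ball into a piece. Its free mass must be as small as the top eigenvalue of the ball, since the full mass of the ball may exceed $m_1$.

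**Lemma 5** *There are absolute constants $0<\eta\le1/10$ and $C_1$ with the following property. Let $o\in V$, $0<R\le\eta$, and*

$$K=U(o,2R),\qquad B=U(o,3R),\qquad A=U(o,4R).$$

*If (P1) holds, then $A$ is a piece with free mass $\rho=\|S_\mu(v;B)\|$ and cost at most $C_1R^{-2}E_A(v)$. Moreover, $\rho\ge(1-9R^2)\mu(B)$.*

*Proof* Taking the trace gives $\rho\le\mu(B)$. Since $\langle v_i,v_j\rangle^2\ge1-d_{ij}^2$, for every $j$ we have

$$\mu(B)-\rho\le\sum_{i\in B}\mu_id_{ij}^2 .$$

The choice $j=o$ proves the last assertion. Averaging over $j\in K$ and using $\mu(B)\le\frac65\mu(K)$, we get

$$100\,\mu(B)(\mu(B)-\rho)\le120\Delta,\qquad\text{where }\Delta=\sum_{i\in B,\,j\in K}\mu_i\mu_jd_{ij}^2.\tag{4}$$

With $\sigma$ from (2), define

$$g_i=[4-d_{oi}/R]_0^1,\qquad\chi_i=[3-d_{oi}/R]_0^1,\qquad f_i=\chi_i\,\frac{19+\sigma_i}{20}.$$

Then (P2) holds and $E(g)\le R^{-2}E_A(v)$. Also $R|f_i-f_j|\le d_{ij}+|\langle\xi,v_i-v_j\rangle|/20$, so

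$$\big(\mathbb E(f_i-f_j)^4\big)^{1/4}\le2d_{ij}/R,\qquad\mathbb E\,E(f)\le4R^{-2}E_A(v).\tag{5}$$

Let $i\in B$ and $j\in K$, and put $t=1-e^{-d_{ij}^2/2R^2}$. Then $\chi_j=1$ and $d_{ij}\le5R$. By (2),

$$\mathbb E(f_i-f_j)^2\ge\operatorname{Var}(f_i-f_j)=\frac{\frac12(1-\chi_i)^2+\chi_it}{400}\ge\frac t{800}\ge c\,\frac{d_{ij}^2}{R^2}$$

for an absolute constant $c>0$.

Consider $Z=\sum_{i\in B,j\in K}\mu_i\mu_j(f_i-f_j)^2$. We have $\mathbb EZ\ge c\Delta/R^2$, and (5) gives $(\mathbb EZ^2)^{1/2}\le4\Delta/R^2$. By the Paley–Zygmund inequality, $Z\ge c\Delta/(2R^2)$ with probability at least $c^2/64$. If $\eta^2\le c/240$, this event and (4) imply (P3). By (5) and Markov's inequality, the event contains an outcome with $E(f)\le512c^{-2}R^{-2}E_A(v)$. □

**Lemma 6** *For $\kappa\ge1$ and $\delta>0$ there is $C_2=C_2(\kappa,\delta)$ with the following property. If $\|S_\mu(v)\|\le\kappa$, then there are disjoint pieces $A_a$ with free masses $\rho_a$, and a unit configuration $v'$ constant on each piece, such that*

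(a) *$\rho_a\le\|S_\mu(v;A_a)\|$ for every $a$;*

(b) *the total cost of the pieces and $E(v')$ are at most $C_2E(v)$;*

(c) *the residual masses satisfy $\|S_{\mu'}(v')\|\le\delta$.*

*Proof* We select the pieces by ball growing, in the spirit of [15]. Put $\gamma=\delta/8$ and $\ell=\lceil4\kappa/\gamma\rceil$, and define

$$r_\ell=\min\{\eta,\sqrt{\gamma/(36\kappa)}\},\qquad r_l=20^{\,l-\ell}r_\ell\quad(0\le l\le\ell).$$

On $U(i,1)$ we have $\langle v_i,v_j\rangle\ge1/2$, so $\mu(U(i,1))\le4\kappa$. Hence every vertex $i$ has a radius $R_i\in\{r_0,\dots,r_{\ell-1}\}$ with

$$\mu\big(U(i,20R_i)\setminus U(i,R_i)\big)\le\gamma.\tag{6}$$

Call $i$ *heavy* if $\mu(U(i,r_0))>5\gamma$. Repeatedly choose a remaining heavy vertex $o$ with the largest radius $R_o$, and discard all heavy vertices in $U(o,2R_o)$. No heavy vertex $j$ satisfies $2R_o<d_{oj}\le19R_o$, because $U(j,r_0)$ would then lie in the set (6) for $o$.

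Write $o_a$ for the chosen vertices and $R_a$ for their radii. It follows that the balls $A_a^+=U(o_a,5R_a)$ are disjoint, and that the balls $A_a=U(o_a,4R_a)$ cover all heavy vertices.

By (6), Lemma 5 applies to every $A_a$. This gives (a), and total cost at most $2C_1r_0^{-2}E(v)$. It also gives

$$\mu'(A_a^+)=\mu(A_a^+)-\rho_a\le\gamma+36\kappa R_a^2\le2\gamma.\tag{7}$$

Choose $b>0$ with $\kappa e^{-br_0^2}\le\gamma$. By the Schur product theorem there are unit vectors $\Phi_i$ with

$$\langle\Phi_i,\Phi_j\rangle=\langle v_i,v_j\rangle^2e^{-bd_{ij}^2}.$$

They satisfy $\|\Phi_i-\Phi_j\|^2\le2(1+b)d_{ij}^2$. Let $e_a$ be orthonormal vectors which are orthogonal to all $\Phi_i$. For $i\in A_a^+$ put

$$v_i'=\cos\alpha_i\,\Phi_i+\sin\alpha_i\,e_a,\qquad\alpha_i=\tfrac\pi2[5-d_{o_ai}/R_a]_0^1,$$

and put $v_i'=\Phi_i$ elsewhere. Then $v'=e_a$ on $A_a$. Each cut-off angle, extended by zero, is $\pi/(2r_0)$-Lipschitz with respect to $d$, and a pair meets at most two of the balls. Thus $\|v_i'-v_j'\|\le\|\Phi_i-\Phi_j\|+2\pi d_{ij}/r_0$, which completes (b).

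The $\mu'$-weighted Gram matrix of $v'$ is the sum of the matrices of the $\Phi$-components and of the $e$-components. The second has norm at most $2\gamma$ by (7). The first is supported outside the pieces, where $\mu'=\mu$ and no vertex is heavy. For such a vertex $i$,

$$\sum_j\mu_j\langle\Phi_i,\Phi_j\rangle\le\mu(U(i,r_0))+e^{-br_0^2}\sum_j\mu_j\langle v_i,v_j\rangle^2\le6\gamma .$$

All terms are non-negative, so the row sum bound for the spectral radius shows that the first matrix has norm at most $6\gamma$. This proves (c). □

### 2.4 Configurations with a small frame operator

If the total mass is bounded, almost all of it can be made free.

**Lemma 7** *Let $t_0\ge1$. Let $v$ be a unit configuration with $\mu(V)\le t_0$ and $\|S_\mu(v)\|\le1/(32t_0)$. Then there are disjoint pieces such that every free mass is at most $1$, the total residual mass is at most $1$, and the total cost is at most $C_3(t_0)E(v)$.*

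*Proof* Put $\Lambda=8t_0^2$ and $\beta=1/(100t_0)$. Let $h_i=\Lambda\langle\xi,v_i\rangle+\zeta$, where $\xi$ is standard Gaussian and $\zeta$ is independent and uniform on $[0,1]$. Let $s_i$ be the distance from $h_i$ to $\mathbb Z$. For $a\in\mathbb Z$ let $A_a=\{i:a\le h_i<a+1\}$.

The mass $W$ of $\{i:s_i<2\beta\}$ satisfies $\mathbb E(6W)\le24\beta t_0<1/4$. If $\|v_i-v_j\|\le1$, then $4\langle v_i,v_j\rangle^2\ge1$. Otherwise $\Pr(|h_i-h_j|\le1)\le1/\Lambda$. Therefore

$$\mathbb E\sum_a\mu(A_a)^2\le4\operatorname{trace}\big(S_\mu(v)^2\big)+t_0^2/\Lambda\le\tfrac14 .$$

Also $\mathbb E\,E(h)=\Lambda^2E(v)$. By Markov's inequality, some outcome has $6W\le1$, all $\mu(A_a)\le1$, and $E(h)\le4\Lambda^2E(v)$. Fix such an outcome.

Inside $A_a$ let $K_a=\{i:s_i\ge2\beta\}$ and $B_a=\{i:s_i\ge\beta\}$. Take $g_i=[s_i/\beta]_0^1$ and $f_i=[s_i/\beta-1]_0^1$ on $A_a$, and zero elsewhere. Then (P2) and (P3) hold with $\rho_a=\mu(B_a)\le1$. We keep the sets $A_a$ that satisfy (P1).

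A kept set has residual mass at most $\mu(A_a\setminus K_a)$, and any other set has mass at most $6\mu(A_a\setminus K_a)$. So the total residual mass is at most $6W\le1$. All the functions $f,g$ are $\beta^{-1}$-Lipschitz functions of $h$, and a pair meets at most two sets. The total cost is thus at most $4\beta^{-2}E(h)$. □

For large total mass we use a Gaussian projection followed by the radial scaling of Tyler [24] and Forster [9]. The conditioning of this scaling for independent random vectors was analysed in [10]. Here the vectors are dependent and the target is not a multiple of the identity, so we give a direct proof.

**Lemma 8** *For every $\kappa\ge1$ there are $\delta>0$ and $t_0\ge1$ with the following property. Let $D=\operatorname{Diag}(d_1,\dots,d_q)$ with $d_1,\dots,d_{q-1}\in[1,\kappa]$ and $d_q\in[0,\kappa]$. Let $v$ be a unit configuration with $\|S_\mu(v)\|\le\delta$ and $\mu(V)=\operatorname{trace}D\ge t_0$. Then there is a unit configuration $y$ in $\mathbb R^q$ with*

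$$S_\mu(y)=D,\qquad E(y)\le128\kappa E(v).$$

*Proof* For a real function $\varphi$, let $\|\varphi\|$ be its $L^2$ norm under the standard Gaussian measure. Put $\varphi_s(t)=\max(|t|-s,0)$. Choose first $s$ and then $\varepsilon\le1/4$, depending only on $\kappa$, so that

$$13\varepsilon+600s^2\kappa^{3/2}\varepsilon+32\kappa(\|\varphi_s\|+4\varepsilon)^2\le\tfrac12.\tag{8}$$

Below, $\delta$ is small and $t_0$ is large in terms of $\kappa$ and $\varepsilon$. In particular $q\ge t_0/\kappa$ is large.

Put $p=q-1$ and $\nu=\mu/\mu(V)$. Since $\mu(V)\ge p\ge q/2$, we have $\tau^2:=\|S_\nu(v)\|\le2\delta/q$, and we may assume $\tau\le\varepsilon$. Let $\Gamma$ be a standard Gaussian matrix with $q$ rows. Put $z_i=\Gamma v_i$, and let $z_i'$ consist of the first $p$ coordinates of $z_i$. Almost surely all $z_i'$ are non-zero. Call $i$ *bad* if $\|z_i'\|^2<p/2$, and *good* otherwise.

*Step 1: choice of $\Gamma$.* We claim that some outcome has the following four properties. Here (9) holds for all unit vectors $e$ and for $\varphi\in\{\mathrm{id},\varphi_s\}$, and (10) holds for all $T\in\mathbb R^{q\times q}$.

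$$\Big|\Big(\sum_i\nu_i\varphi(\langle z_i,e\rangle)^2\Big)^{1/2}-\|\varphi\|\Big|\le4\varepsilon,\tag{9}$$

$$H(T):=\Big(\sum_i\nu_i(\|Tz_i\|-\|T\|_F)^2\Big)^{1/2}\le5\varepsilon\sqrt q\,\|T\|,\tag{10}$$

$$\sum_{i\text{ bad}}\nu_i\,4\kappa q\,\frac{\|z_i\|^2}{\|z_i'\|^2}\le\varepsilon,\tag{11}$$

$$\sum_{i<j}\omega_{ij}\frac{\|z_i-z_j\|^2}{\|z_i'\|^2}\le8E(v).\tag{12}$$

For fixed $e$, the square root in (9) is a $\tau$-Lipschitz function of the standard Gaussian vector $\Gamma^Te$, with mean square $\|\varphi\|^2$. Take an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^q$ points. By (1), inequality (9) holds on the net with $2\varepsilon$ in place of $4\varepsilon$, except with probability at most $4(3/\varepsilon)^qe^{-\varepsilon^2q/(4\delta)}$.

In that case the linear map $e\mapsto(\langle z_i,e\rangle)_i\in L^2(\nu)$ has norm at most $(1+2\varepsilon)/(1-\varepsilon)\le2$. This extends (9) to the whole sphere, and it gives $\sum_i\nu_i\|z_i\|^2\le4q$.

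For fixed $T$ with $\|T\|\le1$, the quantity $H(T)$ is a $\tau$-Lipschitz function of $\Gamma$, and $\mathbb EH(T)^2\le2\operatorname{Var}\|Tz_1\|\le2$. Take an $\varepsilon$-net of the operator norm ball with at most $(3/\varepsilon)^{q^2}$ points. By (1), on this net

$$H(T)\le\sqrt2+\tau+\varepsilon\sqrt q\le2\varepsilon\sqrt q,$$

except with probability at most $2(3/\varepsilon)^{q^2}e^{-\varepsilon^2q^2/(4\delta)}$. Changing $T$ by $\varepsilon$ in operator norm changes $H(T)$ by at most $3\vareps\sqrt q$. So (10) follows by homogeneity. Both failure probabilities are below $1/10$ when $\delta$ is small.

A given vertex is bad with probability exponentially small in $q$. By Hölder's inequality, the expectation of the left side of (11) therefore tends to zero as $q\to\infty$. Finally, for large $q$ the Cauchy–Schwarz inequality gives

$$\mathbb E\frac{\|z_i-z_j\|^2}{\|z_i'\|^2}\le\sqrt{\frac{q(q+2)}{(p-2)(p-4)}}\ \|v_i-v_j\|^2\le2\|v_i-v_j\|^2.$$

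By Markov's inequality, (11) and (12) each fail with probability at most $1/4$. This proves the claim, and we fix such a $\Gamma$.

*Step 2: a self-map.* Let $\mathcal P=\{P=P^T:\frac12I\preceq P\preceq2I\}$. For $P\in\mathcal P$, let $P=GG^T$ be the Cholesky factorization with $G$ lower triangular, and put $T=D^{1/2}G^{-1}$. The first $p$ coordinates of $G^{-1}z$ have squared norm $z'^TP_0^{-1}z'$, where $P_0$ is the leading $p\times p$ block of $P$. Hence

$$\|T\|^2\le2\kappa,\qquad\|Tz\|^2\ge\tfrac12\|z'\|^2,\qquad p/2\le\|T\|_F^2\le2\kappa q.\tag{13}$$

Define the continuous map

$$\Psi(P)=\sum_i\nu_ih_iz_iz_i^T,\qquad h_i=\frac{\|T\|_F^2}{\|Tz_i\|^2}.$$

By (13), $h_i\le4\kappa q/\|z_i'\|^2$. For bad $i$ the same bound holds for $|h_i-1|$. For good $i$ we have $h_i\le16\kappa$, and so

$$|h_i-1|=(h_i+\sqrt{h_i})\,|h_i^{-1/2}-1|\le20\kappa\,|h_i^{-1/2}-1| .$$

Together with (10) and (13), this gives

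$$\sum_{i\text{ good}}\nu_i|h_i-1|\le20\kappa\,H(T)/\|T\|_F\le300\kappa^{3/2}\varepsilon .$$

Let $e$ be a unit vector. By (9), the sum $\sum_i\nu_i\langle z_i,e\rangle^2$ differs from $1$ by at most $12\varepsilon$. We estimate $\sum_i\nu_i|h_i-1|\langle z_i,e\rangle^2$ by (11) on the bad vertices, and by $t^2\le2s^2+2\varphi_s(t)^2$ on the good ones. It follows that $|e^T\Psi(P)e-1|$ is at most the left side of (8). Thus $\Psi$ maps $\mathcal P$ into itself.

*Step 3: the frame.* Brouwer's theorem gives $P$ with $\Psi(P)=P$. For the corresponding $T$, put $y_i=Tz_i/\|Tz_i\|$. Then

$$S_\nu(y)=\frac{TPT^T}{\|T\|_F^2}=\frac D{\|T\|_F^2}.$$

Comparing traces gives $\|T\|_F^2=\mu(V)$, so $S_\mu(y)=D$. By (13),

$$\|y_i-y_j\|^2\le\frac{4\|T(z_i-z_j)\|^2}{\|Tz_i\|^2}\le16\kappa\,\frac{\|z_i-z_j\|^2}{\|z_i'\|^2},$$

and (12) completes the proof. □

### 2.5 Proof of Theorem 2

Give each vertex the mass $1/m_k$, and divide $m$ by $m_k$. We may then assume that $1=m_k\le m_1\le\kappa$ and that the spectrum of $S_\mu(v)$ is majorized by $m$. We must achieve $S_\mu(x)=M=\operatorname{Diag}(m)$.

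Take $\delta$ and $t_0$ from Lemma 8, and decrease $\delta$ so that $\delta\le1/(32t_0)$. Lemma 6 gives pieces $A_a$, free masses $\rho_a$, residual masses $\mu'$ and a configuration $v'$.

The principal submatrices of the weighted Gram matrix of $v$ on the sets $A_a$ have top eigenvectors with disjoint supports. By Ky Fan's principle and Lemma 6(a),

$$\text{any } l\le k \text{ of the masses }\rho_a\text{ have sum at most }m_1+\dots+m_l.\tag{14}$$

Contract each $A_a$ to one vertex, adding up residual masses and parallel edge weights. This changes neither the energy nor the $\mu'$-frame operator of a configuration that is constant on the pieces. Let $t=\mu'(V)=\sum_jm_j-\sum_a\rho_a$.

*Case 1: $t\le t_0$.* Apply Lemma 7 to $v'$ on the contracted graph. We obtain further free masses $\rho_b'\le1$ and a total residual mass $\rho_*\le1$. Since every $m_j\ge1$, (14) shows that the list of all $\rho_a$, all $\rho'_b$ and $\rho_*$ is majorized by $m$. By Lemma 1 there are unit vectors with

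$$M=\rho_*w_*w_*^T+\sum_b\rho_b'w_b'w_b'^T+\sum_a\rho_aw_aw_a^T .$$

Apply Lemma 4 on the contracted graph, starting from the constant configuration $w_*$. The resulting configuration $y$ satisfies

$$S_{\mu'}(y)=M-\sum_a\rho_aw_aw_a^T.\tag{15}$$

*Case 2: $t>t_0$.* Choose an index $j$ and $d\in(0,m_j]$ with $t=d+m_{j+1}+\dots+m_k$. Put

$$D=\operatorname{Diag}(0,\dots,0,d,m_{j+1},\dots,m_k).$$

By (14), the spectrum $(m_1,\dots,m_{j-1},m_j-d,0,\dots,0)$ of $M-D$ majorizes $(\rho_a)$. So Lemma 1 gives $M-D=\sum_a\rho_aw_aw_a^T$. Apply Lemma 8 to $v'$ on the contracted graph, using the last $k-j+1$ coordinates in reverse order. We obtain $y$ with $S_{\mu'}(y)=D$, which is again (15).

In both cases $E(y)$ is at most $E(v')$ times a constant depending only on $\kappa$. Regard $y$ as a configuration on the original graph, and apply Lemma 4 to the pieces $A_a$ and the vectors $w_a$. By (15) and Lemma 6(b), the result satisfies $S_\mu(x)=M$ and $E(x)\le C(\kappa)E(v)$. □

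The theorem has an equivalent form that does not mention a graph.

**Corollary 9** *Under the assumptions of Theorem 2 there is a random unit configuration $x$ in $\mathbb R^k$ which always satisfies $\sum_ix_ix_i^T=\operatorname{Diag}(m)$, and for which*

$$\mathbb E\|x_i-x_j\|^2\le C(\kappa)\|v_i-v_j\|^2\qquad\text{for all }i,j.$$

*Proof* The vectors $(\|x_i-x_j\|^2)_{i<j}$ of all such configurations have a compact convex hull. Suppose that no point of the hull is coordinatewise at most $(C(\kappa)\|v_i-v_j\|^2)_{i<j}$. Then a separating hyperplane gives non-negative weights that contradict Theorem 2. □

## 3 The duality gap for the graph partitioning problem

For a matrix $Z$ of order $kn$, let $Z^{ij}$ denote its $n\times n$ blocks. By [18, Theorem 3], whose proof applies to any symmetric $L$,

$$\begin{aligned}OPT_{DH}=\min\ &\tfrac12\langle I\otimes L,Z\rangle\\ &Z\succeq0,\quad\sum_jZ^{jj}/m_j\preceq I,\quad\operatorname{trace}Z^{ij}=m_i\delta_{ij},\quad\operatorname{diag}\Big(\sum_jZ^{jj}\Big)=u.\end{aligned}\tag{16}$$

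**Theorem 10** *If $m_1\le\kappa m_k$, then for every graph with non-negative edge weights*

$$OPT_{DH}\le OPT_F\le C(\kappa)\,OPT_{DH}.$$

*Proof* The first inequality is weak duality. Let $Z$ be optimal in (16). Then $Y=\sum_jZ^{jj}$ is the Gram matrix of a unit configuration $v$ with $E(v)=2\,OPT_{DH}$.

Let $\Pi$ be an orthogonal projector of rank $l\le k$. The numbers $c_j=\langle\Pi,Z^{jj}\rangle/m_j$ lie in $[0,1]$ and have sum at most $l$. Hence

$$\langle\Pi,Y\rangle=\sum_jm_jc_j\le m_1+\dots+m_l .$$

Since $\operatorname{trace}Y=n$, the spectrum of $Y$ is majorized by $m$. Theorem 2 now gives the rows of a feasible matrix for (F) with the required value. □

### 3.1 Bisection with arbitrary sizes

For two parts, as in the example of [18], no balance condition is needed.

**Theorem 11** *There is an absolute constant $C$ such that $OPT_F\le C\,OPT_{DH}$ for $k=2$, all sizes $m_1\geq m_2$, and all graphs with non-negative edge weights.*

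*Proof* Take $v$ as in the previous proof. Use unit masses, and let $\eta$ be the constant from Lemma 5.

Suppose first that some ball $U(o,2\eta)$ has at least $5n/6$ vertices. Lemma 5 with $R=\eta$ gives a piece of cost $O(E(v))$ whose free mass satisfies $n/2\le\rho\le m_1$. So $(\rho,n-\rho)\prec m$. Lemma 1, followed by Lemma 4 with a constant configuration $y$, gives the required frame.

Otherwise, at least $n^2/6$ ordered pairs have distance greater than $2\eta$. Take $\sigma$ from (2) with $R=\eta$. For $s\in[0,1/2]$ put $x_i(s)=(\cos s\sigma_i,\sin s\sigma_i)^T$. The frame operator of $x(s)$ has trace $n$ and determinant

$$F(s)=\frac12\sum_{i,j}\sin^2\big(s(\sigma_i-\sigma_j)\big)\le\frac{n^2}4 .$$

Since $\sin^2t\ge0.7t^2$ for $|t|\le1$, formula (2) gives $\mathbb EF(1/2)\ge n^2/80$. So $F(1/2)\ge n^2/200$ with probability at least $0.03$. As $\mathbb E\,E(\sigma)\le E(v)/(2\eta^2)$, one of these outcomes also has $E(\sigma)=O(E(v))$.

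If $m_1m_2\le n^2/200$, then $F(s)=m_1m_2$ for some $s$, because $F(0)=0$. A rotation of $x(s)$ is then feasible for (F) and has energy at most $E(\sigma)$. If $m_1m_2>n^2/200$, then $m_1<200m_2$ and Theorem 10 applies. □

## 4 Tightness of the bounds

One family of graphs shows that the duality gap does not vanish for large $k$, and that the gap caused by the sign constraint is unbounded.

**Proposition 12** *For every $k\ge2$ and $\varepsilon>0$ there is a weighted graph for which, with $k$ equal sizes,*

$$OPT_F\ge(\pi^2/8-\varepsilon)\,OPT_{DH},\qquad0<OPT_F\le\varepsilon\,OPT_{GPP}.$$

*Proof* Let all $m_j=N$. Take the disjoint union of a cycle of length $2N$ with unit weights and $k-2$ cliques of order $N$ with edge weight $\omega$. The second Laplacian eigenvalue of the cycle is $\lambda=2-2\cos(\pi/N)\le\pi^2/N^2$.

Let $Y$ be block diagonal, with all-ones blocks on the cliques and entries $\frac12+\frac12\cos(\pi(i-j)/N)$ on the cycle. Then $0\preceq Y\preceq NI$, so $Z=I_k\otimes Y/k$ is feasible in (16). This gives $2\,OPT_{DH}\le N\lambda$, and Theorem 10 gives $OPT_F=O(1/N)$. Every partition cuts the cycle, so $OPT_{GPP}\ge2$.

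It remains to bound $OPT_F$ from below. For fixed $N$ and $\omega\to\infty$, every limit point of optimal frames is constant on the cliques. It therefore suffices to show that frames of this kind have energy at least $(\pi^2/8-o(1))N\lambda$ as $N\to\infty$.

The frame operator is $NI$, so the vector of a clique is orthogonal to the vectors of all vertices outside it. The vectors of the cycle thus form a tight frame in a plane. Their angles satisfy $\sum_i\cos2\theta_i=0$, whichever direction is chosen as the origin.

We may assume that the energy is less than $2N\lambda$. Then the angular increments $\delta_i\in(-\pi,\pi]$ along the cycle tend to zero, and the energy is $(1-o(1))\sum_i\delta_i^2$. If the winding number is non-zero, then $\sum_i\delta_i^2\ge2\pi^2/N\ge2N\lambda$.

Otherwise $\theta$ lifts to a real function on the cycle, and we may take it to have mean zero. The function $\cos2\theta+4\theta^2/\pi$ attains its minimum $\pi/4$ at $\theta=\pm\pi/4$. Summing over the $2N$ vertices gives $\sum_i\theta_i^2\ge N\pi^2/8$. Hence

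$$\sum_i\delta_i^2\ge\lambda\sum_i\theta_i^2\ge\frac{\pi^2}8N\lambda.\qquad\square$$

Unless P = NP, no efficiently computable bound closes the duality gap.

**Proposition 13** *Computing $OPT_F$ is NP-hard, already for $k=2$, equal sizes and polynomially bounded integer weights.*

*Proof* Let $G$ be a simple graph on an even number $n$ of vertices, with minimum bisection $b$. Computing $b$ is NP-hard [11]. Add the weight $n^6$ to every pair of vertices.

Rotate a feasible frame so that $\sum_ix_i=(n\alpha,0)^T$ with $\alpha\ge0$, and put

$$\varepsilon^2=\sum_i(x_{i1}-\alpha)^2=n/2-n\alpha^2 .$$

The added weights contribute $n^6(n^2/2+n\varepsilon^2)$ to the energy. A partition matrix has $\varepsilon=0$. So $OPT_F\le n^8/4+b$, and an optimal frame has $\varepsilon\le n^{-5/2}$.

Each vector of an optimal frame is then within $O(\varepsilon)$ of one of the two vectors $(1,\pm1)^T/\sqrt2$. Since $\sum_ix_{i2}=0$, the signs define a bisection when $n$ is large. Hence $OPT_F\ge n^8/4+b-O(n^{-1/2})$, which determines $b$. □

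## 5 Conclusions

Strong duality for quadratic programs over orthogonal matrices fails once the row constraints of graph partitioning are added. For Laplacian objectives we have shown that it fails only by a constant factor, provided that the part sizes have bounded ratio or that $k=2$. In these cases the Donath–Hoffman bound estimates the NP-hard value $OPT_F$ within a constant factor. It also follows that constraints valid for all feasible matrices of (F) can improve this bound only by a constant factor, whatever their number or degree. A larger improvement has to use the sign constraint.

Two questions remain open. The first is whether $C(\kappa)$ can be replaced by an absolute constant when $k\ge3$. The second is the best constant for equal sizes, which is finite by Theorem 10 and at least $\pi^2/8$ by Proposition 12.
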